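\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\Kop}{\mathfrak{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Lo}{L^2_{\mathrm{odd}}}
\newcommand{\Le}{L^2_{\mathrm{even}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Classical Multidimensional Scaling on Spheres without Spherical Harmonics}
\author{Claude}
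\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim and M\'emoli, and independently Kroshnin, Stepanov and Trevisan, proved that the classical multidimensional scaling (cMDS) operator of a sphere with its geodesic distance $d$ is trace class, and that the cMDS embedding induces the metric $\sqrt{\pi d}$. We give a short proof of both facts in which no eigenvalue or eigenfunction is computed. It treats all dimensions at once, and it applies to every antipodally symmetric probability measure.

We also give a short proof of Lim and M\'emoli's Gromov--Wasserstein stability theorem, without its differentiability hypothesis and with the constant $8$ lowered to $2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Many datasets come as tables of pairwise distances, whereas most tools for analyzing data expect coordinates. Classical multidimensional scaling (cMDS) converts the former into the latter. It rests on a criterion of Schoenberg \cite{Sch35}: a finite metric space is Euclidean exactly when the matrix $-\frac12 d^2$ becomes positive semi-definite after its rows and columns are centered. For a general metric, cMDS discards the negative eigenvalues of the centered matrix and reads coordinates off the positive ones.

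Adams, Blumstein and Kassab \cite{ABK} extended the procedure to metric measure spaces, where the matrix becomes an integral operator. They diagonalized this operator for the circle and asked about higher dimensional spheres. The answer was found by Lim and M\'emoli \cite[\S5.1, \S5.2]{LM} and by Kroshnin, Stepanov and Trevisan \cite[\S6.1]{KST}:

\begin{quote}
\textit{For the sphere $\Sp^n$ with its geodesic distance and normalized volume, the cMDS operator is trace class, and the cMDS embedding $\Phi:\Sp^n\to\ell^2$ satisfies
\[
\|\Phi(u)-\Phi(v)\|^2=\pi\, d_{\Sp^n}(u,v)\qquad\text{for all }u,v\in\Sp^n.
\]}
\end{quote}

Both proofs diagonalize the operator by spherical harmonics and then analyze the resulting eigenvalues. Some special property of the sphere is needed: Ma and Stepanov \cite{MS} showed that the cMDS operator of $\mathbb{RP}^n$ is not trace class when $n>1$ is odd.

\subsection*{Contributions}
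We derive the theorem above from the expansion of a square. Put $s:=\frac\pi2-d_{\Sp^n}$. Then
\begin{equation}\label{eq:square}
-\tfrac12\,d_{\Sp^n}^2=-\tfrac{\pi^2}{8}+\tfrac{\pi}{2}\,s-\tfrac12\,s^2 .
\end{equation}
Centering removes the constant. The kernels $s$ and $s^2$ are both positive semi-definite, and the first acts only on odd functions while the second acts only on even ones. So \eqref{eq:square} already separates the positive spectrum from the negative spectrum, and cMDS keeps exactly the term $\frac\pi2s$. This gives the metric, and integrating the two kernels along the diagonal gives traceability. The only property of the measure that enters is its invariance under $u\mapsto-u$ (Theorem \ref{thm:sphere}).

The other principal result of \cite{LM} is the stability of cMDS in the Gromov--Wasserstein distance. We give a short proof of a stronger version (Theorem \ref{thm:stability}).

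Apart from the spectral theorem for compact self-adjoint operators and the basic properties of traces and Hilbert--Schmidt norms \cite[Chapter VI]{RS}, everything used in the two proofs is proved here. The lemmas are classical; their sources, and the ideas taken from \cite{LM,KST}, are identified in \S\ref{sec:discussion}.

\subsection*{Organization}
In \S\ref{sec:cmds} we fix notation and prove a form of Mercer's theorem. In \S\ref{sec:spheres} we prove the theorem on spheres and draw some consequences. In \S\ref{sec:stability} we prove stability. In \S\ref{sec:discussion} we compare the arguments with the earlier ones. Appendix \ref{sec:relegated} contains the proofs of two side results, on which neither theorem depends.

\section{Generalized cMDS on metric measure spaces}\label{sec:cmds}

An \emph{mm-space} $\mX=(X,d_X,\mu_X)$ is a compact metric space equipped with a Borel probability measure of full support. All Hilbert spaces are real. For a symmetric kernel $G\in L^2(\mu_X\otimes\mu_X)$ we write
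\[
T_G\phi(x):=\int_X G(x,x')\,\phi(x')\,d\mu_X(x').
\]
This operator is compact and self-adjoint on $L^2(\mu_X)$, and its Hilbert--Schmidt norm $\|T_G\|_2$ equals the $L^2$ norm of $G$. It is \emph{trace class} if the sum $\|T_G\|_1$ of the absolute values of its eigenvalues, counted with multiplicity, is finite.

A \emph{positive eigensystem} $(\lambda_i,\phi_i)_i$ of $T_G$ is obtained by choosing an orthonormal basis of every eigenspace with positive eigenvalue. If $G$ is continuous, we always take the continuous representative $\phi_i=\lambda_i^{-1}T_G\phi_i$.

\subsection{The cMDS operator and embedding}
Let $P\phi:=\phi-\int\phi\,d\mu_X$ be the orthogonal projection onto the functions of mean zero.

\begin{definition}[\cite{ABK,KST,LM}]
The \emph{cMDS operator} of $\mX$ is
\[
\Kop_\mX:=-\tfrac12\,P\,T_{d_X^2}\,P.
\]
Its kernel $K_\mX$ is the continuous function obtained by applying $P$ to $-\frac12d_X^2$ in each variable. Given a positive eigensystem $(\lambda_i,\phi_i)_i$ of $\Kop_\mX$, the \emph{cMDS embedding} is
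\[
\Phi_\mX(x):=\big(\sqrt{\lambda_i}\,\phi_i(x)\big)_i .
\]
\end{definition}

A different eigensystem changes $\Phi_\mX$ by orthogonal transformations of finite blocks of coordinates, so it gives the same distances.

\subsection{Gram kernels}
A \emph{Gram kernel} on $X$ is a continuous function of the form $G(x,x')=\langle F(x),F(x')\rangle$, where $F$ maps $X$ into a Hilbert space $\mH$. Such an $F$ is continuous, because $\|F(x)-F(x')\|^2=G(x,x)+G(x',x')-2G(x,x')$.

\begin{lemma}[Mercer]\label{lem:mercer}
If $G$ is a Gram kernel on an mm-space, then $T_G$ is positive semi-definite and $\tr T_G=\int_X G(x,x)\,d\mu_X(x)$. Moreover, every positive eigensystem of $T_G$ satisfies
\[
G(x,x')=\sum_i\lambda_i\,\phi_i(x)\,\phi_i(x')\qquad\text{for all }x,x'\in X.
\]
\end{lemma}

\begin{proof}
Define $V:\mH\to L^2(\mu_X)$ by $Vh(x):=\langle h,F(x)\rangle$. Then $VV^*\phi(x)=\langle\phi,V(F(x))\rangle=T_G\phi(x)$, so $T_G=VV^*$ is positive semi-definite. The vectors $e_i:=\lambda_i^{-1/2}V^*\phi_i$ are orthonormal, and $Ve_i=\sqrt{\lambda_i}\,\phi_i$. Since $\mu_X$ has full support, continuous functions that agree in $L^2(\mu_X)$ agree everywhere. Hence
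\[
\langle e_i,F(x)\rangle=\sqrt{\lambda_i}\,\phi_i(x)\qquad\text{for all }x\in X.
\]
If $h$ is orthogonal to every $e_i$, then $Vh$ is orthogonal to every $\phi_i$, so $Vh\in\ker VV^*=\ker V^*$ by the spectral theorem. Thus $\|Vh\|^2=\langle h,V^*Vh\rangle=0$, which means that $h$ is orthogonal to every $F(x)$. Each $F(x)$ therefore lies in the closed span of the $e_i$, and the expansion of $G$ is Parseval's identity. Setting $x'=x$ and integrating the nonnegative terms gives the trace.
\end{proof}

\section{Traceability and the cMDS metric on spheres}\label{sec:spheres}

Let $\Sp^n\subset\R^{n+1}$ be the unit sphere, with $d_{\Sp^n}(u,v)=\arccos\langle u,v\rangle$. The result quoted in the introduction is the case of the following theorem in which $\mu$ is the normalized volume.

\begin{theorem}\label{thm:sphere}
Let $n\geq1$, and let $\mu$ be a Borel probability measure on $\Sp^n$ that is invariant under $u\mapsto-u$. Let $X$ be its support and $\mX:=(X,d_{\Sp^n},\mu)$. Then:
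\begin{enumerate}
\item $\Kop_\mX$ is trace class, and $\|\Kop_\mX\|_1\leq 3\pi^2/8$.
\item For all $u,v\in X$ we have $\Phi_\mX(u)\in\ell^2$ and $\|\Phi_\mX(u)-\Phi_\mX(v)\|^2=\pi\,d_{\Sp^n}(u,v)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:sphere}}
The geometric input is that a random hyperplane through the origin separates two points with probability proportional to their distance.

\begin{lemma}\label{lem:hemisphere}
The function $s:=\frac\pi2-d_{\Sp^n}$ and its square $s^2$ are Gram kernels.
\end{lemma}

\begin{proof}
Let $w$ be a standard Gaussian vector in $\R^{n+1}$, with law $\gamma$, and put $F(u):=\sqrt{\pi/2}\,\sgn\langle u,\cdot\rangle\in L^2(\gamma)$. The projection of $w$ onto a two-dimensional subspace containing $u$ and $v$ has uniformly distributed direction. The signs of $\langle u,w\rangle$ and $\langle v,w\rangle$ differ when this direction falls in one of two opposite arcs of length $d_{\Sp^n}(u,v)$, an event of probability $d_{\Sp^n}(u,v)/\pi$. Hence
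\[
\langle F(u),F(v)\rangle=\tfrac\pi2\Big(1-\tfrac2\pi\,d_{\Sp^n}(u,v)\Big)=s(u,v).
\]
The vectors $F(u)\otimes F(u)\in L^2(\gamma\otimes\gamma)$ then have inner products $s(u,v)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Since $\mu$ is symmetric, $L^2(\mu)$ is the orthogonal sum of the spaces $\Lo$ and $\Le$ of odd and even functions. The projection $P$ is the identity on $\Lo$, preserves $\Le$, and annihilates constants.

As $d_{\Sp^n}(-u,v)=\pi-d_{\Sp^n}(u,v)$, the kernel $s$ is odd in each variable and $s^2$ is even in each variable. So $T_s$ vanishes on $\Le$ and takes values in $\Lo$, while $T_{s^2}$ vanishes on $\Lo$ and takes values in $\Le$. By \eqref{eq:square},
\[
\Kop_\mX=A-B,\qquad\text{where}\quad A:=\tfrac\pi2\,T_s\quad\text{and}\quad B:=\tfrac12\,P\,T_{s^2}\,P.
\]
By Lemmas \ref{lem:mercer} and \ref{lem:hemisphere}, $A$ and $B$ are positive semi-definite. They act on the orthogonal summands $\Lo$ and $\Le$ respectively, so they are the positive and negative parts of $\Kop_\mX$.

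\smallskip\noindent
(1) Since $s(u,u)=\frac\pi2$, Lemma \ref{lem:mercer} gives $\tr T_s=\frac\pi2$ and $\tr T_{s^2}=\frac{\pi^2}4$. Computing $\tr B$ in an orthonormal basis that contains the constant function $1$, we obtain
\begin{equation}\label{eq:traces}
\tr A=\frac{\pi^2}{4},\qquad \tr B=\frac{\pi^2}{8}-\frac12\iint s^2\,d\mu\,d\mu.
\end{equation}
Hence $\|\Kop_\mX\|_1=\tr A+\tr B\leq3\pi^2/8$.

\smallskip\noindent
(2) A positive eigensystem of $\Kop_\mX$ is a positive eigensystem of $A$. Lemma \ref{lem:mercer}, applied to $G=\frac\pi2s$, says that $\Phi_\mX(u)\in\ell^2$ and $\langle\Phi_\mX(u),\Phi_\mX(v)\rangle=\frac\pi2s(u,v)$ for all $u,v\in X$. Therefore
\[
\|\Phi_\mX(u)-\Phi_\mX(v)\|^2=\tfrac\pi2\big(\tfrac\pi2+\tfrac\pi2-2s(u,v)\big)=\pi\,d_{\Sp^n}(u,v).\qedhere
\]
\end{proof}

\subsection{Consequences}
The proof identifies the embedding itself. Up to an isometry, $\Phi_\mX(u)$ is the function $\frac\pi2\sgn\langle u,\cdot\rangle\in L^2(\gamma)$, so cMDS represents a point by the hemisphere centered at it. Also, \eqref{eq:traces} gives the sums of the positive and of the negative eigenvalues. For the uniform circle $\iint s^2=\pi^2/12$, so $\|\Kop_{\Sp^1}\|_1=\pi^2/3$, in agreement with the Fourier computation in \cite[\S4.2]{LM}.

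The flat tori are covered by the product argument of \cite[\S4.1]{LM} and \cite[\S6.2]{KST}.

\begin{corollary}\label{cor:tori}
Let $\mX_1,\dots,\mX_N$ be as in Theorem \ref{thm:sphere}. Let $\mX$ be their product, with the product measure and with $d_X^2(x,x')=\sum_jd_{X_j}^2(x_j,x_j')$. Then $\Kop_\mX$ is trace class and
\[
\|\Phi_\mX(x)-\Phi_\mX(x')\|^2=\pi\sum_jd_{X_j}(x_j,x_j')\qquad\text{for all }x,x'\in X.
\]
\end{corollary}

\begin{proof}
We have $K_\mX(x,x')=\sum_jK_{\mX_j}(x_j,x_j')$. Let $W_j$ be the space of mean zero functions of the $j$-th coordinate. The $W_j$ are mutually orthogonal, and the operator of the $j$-th summand acts as $\Kop_{\mX_j}$ on $W_j$ and vanishes on $W_j^\perp$. So the trace norms add, and $\Phi_\mX$ can be taken to be the concatenation of the $\Phi_{\mX_j}$.
\end{proof}

Theorem \ref{thm:sphere} does not require knowing that the eigenvalues are nonzero, but this too can be seen without computing them.

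\begin{proposition}\label{prop:signs}
In the setting of Theorem \ref{thm:sphere}, let $0\neq\phi\in L^2(\mu)$ have mean zero. Then $\langle\Kop_\mX\phi,\phi\rangle$ is positive if $\phi$ is odd and negative if $\phi$ is even.
\end{proposition}

For the normalized volume, this recovers the fact \cite[\S5.1]{LM} that the eigenvalue on spherical harmonics of degree $k\geq1$ has sign $(-1)^{k+1}$.

Traceability alone needs no symmetry. Recall that $(X,d_X)$ has \emph{negative type} if $(X,\sqrt{d_X})$ embeds isometrically in a Hilbert space. By Lemma \ref{lem:hemisphere}, every subset of a sphere has negative type.

\begin{proposition}\label{prop:negtype}
The cMDS operator of every mm-space of negative type is trace class.
\end{proposition}

Both propositions are proved in Appendix \ref{sec:relegated}.

\section{Stability of generalized cMDS}\label{sec:stability}

\subsection{The Gromov--Wasserstein distance}
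Let $\Gamma(\mu_X,\mu_Y)$ be the set of probability measures on $X\times Y$ with marginals $\mu_X$ and $\mu_Y$. Through the coordinate projections, we regard functions and kernels on $X$ or on $Y$ as functions and kernels on $X\times Y$. With the normalization of \cite{Mem,LM},
\[
d_{\mathrm{GW},2}(\mX,\mY):=\frac12\inf_{\mu\in\Gamma(\mu_X,\mu_Y)}\|d_X-d_Y\|_{L^2(\mu\otimes\mu)}.
\]

\subsection{Stability}
As in \cite{LM}, let $K_\mX^+$ be the kernel nearest to $K_\mX$ in $L^2(\mu_X\otimes\mu_X)$ among the symmetric kernels whose operator is positive semi-definite.

\begin{theorem}\label{thm:stability}
For all mm-spaces $\mX$ and $\mY$,
\[
\inf_{\mu\in\Gamma(\mu_X,\mu_Y)}\|K_\mX^+-K_\mY^+\|_{L^2(\mu\otimes\mu)}\leq(\diam X+\diam Y)\,d_{\mathrm{GW},2}(\mX,\mY).
\]
\end{theorem}

In \cite[\S6.2]{LM} the factor on the right is $8\max\{\diam X,\diam Y\}$, and both spaces are assumed to satisfy the Lebesgue differentiation theorem.

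For a self-adjoint Hilbert--Schmidt operator $S$, write $S=S^+-S^-$ for its spectral decomposition into positive and negative parts.

\begin{lemma}\label{lem:pospart}
Let $S$ and $R$ be self-adjoint Hilbert--Schmidt operators. Then $S^+$ is the unique positive semi-definite Hilbert--Schmidt operator nearest to $S$, and $\|S^+-R^+\|_2\leq\|S-R\|_2$.
\end{lemma}

\begin{proof}
In the Hilbert--Schmidt inner product, $\langle S^+,S^-\rangle=\langle R^+,R^-\rangle=0$. Hence
\[
\|S-R\|_2^2=\|S^+-R^+\|_2^2+\|S^--R^-\|_2^2+2\langle S^+,R^-\rangle+2\langle S^-,R^+\rangle.
\]
The inner product of two positive semi-definite operators is nonnegative, as one sees in an eigenbasis of either. This proves the inequality. If $R$ is positive semi-definite, the same identity gives $\|S-R\|_2^2\geq\|S^+-R\|_2^2+\|S-S^+\|_2^2$, which proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
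Expand $K_\mX=\sum_i\lambda_i\,\phi_i\otimes\phi_i$ in $L^2(\mu_X\otimes\mu_X)$, using orthonormal eigenfunctions for all the nonzero eigenvalues. By Lemma \ref{lem:pospart}, $K_\mX^+$ is the sum of the terms with $\lambda_i>0$.

Fix any $\mu\in\Gamma(\mu_X,\mu_Y)$. Its first marginal is $\mu_X$, so the $\phi_i$ remain orthonormal in $L^2(\mu)$ and the expansion remains valid in $L^2(\mu\otimes\mu)$. Thus, on $L^2(\mu)$ too, the operator of $K_\mX^+$ is the positive part of the operator of $K_\mX$. For the same reason, centering $-\frac12d_X^2$ in each variable with respect to $\mu$ gives $K_\mX$. Both statements also hold for $\mY$. Centering in each variable is an orthogonal projection of $L^2(\mu\otimes\mu)$. With all norms taken in that space, Lemma \ref{lem:pospart} now yields
\[
\|K_\mX^+-K_\mY^+\|\leq\|K_\mX-K_\mY\|\leq\tfrac12\|d_X^2-d_Y^2\|\leq\tfrac12(\diam X+\diam Y)\,\|d_X-d_Y\|.
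\]
Take the infimum over $\mu$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to earlier proofs}

\begin{itemize}
\item \textbf{The cMDS metric on spheres.} Lim and M\'emoli \cite[\S5.1]{LM} write the eigenvalues as Legendre integrals by the Funk--Hecke formula. They find the signs from the Taylor series of $\arccos^2$ and Rodrigues' formula, compare the odd eigenvalues with those of the kernel $d_{\Sp^n}$, and resum with the addition theorem. The proof in \cite[\S6.1]{KST} also calculates eigenvalues and eigenfunctions. Identity \eqref{eq:square}, in Taylor series form, and the reflection $\arccos(-t)=\pi-\arccos t$ both occur in \cite{LM}, where they are applied to one Legendre coefficient at a time. The simplification here is to apply them to the whole operator, which makes diagonalization, and with it rotational invariance, unnecessary.

\item \textbf{Traceability.} In \cite[\S5.2]{LM} this is deduced from the signs of the eigenvalues by Abel summation, using the Poisson identity and an estimate of a singular integral. In \cite{KST}, summability comes from the asymptotics of the eigenvalues (see Remark 3.3 there). Here it comes from the value $s(u,u)=\frac\pi2$.

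\item \textbf{The classical ingredients.} Lemma \ref{lem:mercer} is the pointwise part of Mercer's theorem \cite{Mer}, proved by the usual factorization through a feature map. Mercer's theorem has been used for cMDS before: in \cite[Remark 4.5]{KST} when the operator is positive semi-definite, and in \cite{MS} to study the signature for $\mathbb{RP}^2$. Lemma \ref{lem:hemisphere} is the random hyperplane identity \cite[Lemma 3.2]{GW} followed by the tensor proof of Schur's product theorem. The positivity of $s$ and $s^2$ also follows from \cite{Sch42}. Both kernels appear, up to normalization, in the Stolarsky principles of Bilyk, Dai and Matzke \cite{BDM}, where symmetric measures play a distinguished role as well.

\item \textbf{Stability.} The idea of using a nonexpansive projection onto the positive semi-definite cone over a coupling is from \cite[\S6.2]{LM}. Bounding the centered kernels by the uncentered ones over a coupling is from \cite[Lemma 5.1]{KST}. Our proof combines the two. Because the positive part is described spectrally, it visibly commutes with pullback. This replaces the approximation by absolutely continuous couplings and the averaging argument in \cite{LM}, which is where the differentiation hypothesis was used.
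\end{itemize}

\subsection{An open question}
Item (2) of Theorem \ref{thm:sphere} can fail without symmetry: cMDS embeds two points at distance $t\in(0,\pi)$ isometrically, and $t^2\neq\pi t$. For a general measure on $\Sp^n$ we still have $\Kop_\mX=\frac\pi2PT_sP-\frac12PT_{s^2}P$, but the two terms need not have orthogonal ranges. If the measure has a smooth positive density, is the cMDS metric bi-Lipschitz equivalent to $\sqrt{d_{\Sp^n}}$?

\appendix
\section{Relegated proofs}\label{sec:relegated}

\subsection{Proof of Proposition \ref{prop:signs}}
We have $s(u,v)=\arcsin\langle u,v\rangle$. Write $\arcsin t=\sum_{k\text{ odd}}c_kt^k$ and, by squaring, $\arcsin^2t=\sum_{k\geq2\text{ even}}c_kt^k$. All the $c_k$ are positive, and both series converge uniformly on $[-1,1]$. Put $m_k:=\int u^{\otimes k}\phi(u)\,d\mu(u)$. Since $\langle u,v\rangle^k=\langle u^{\otimes k},v^{\otimes k}\rangle$ and $P\phi=\phi$,
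\[
\langle\Kop_\mX\phi,\phi\rangle=\frac\pi2\sum_{k\text{ odd}}c_k\|m_k\|^2-\frac12\sum_{k\geq2\text{ even}}c_k\|m_k\|^2.
\]
Polynomials are dense in $L^2(\mu)$ and $m_0=0$, so $m_k\neq0$ for some $k\geq1$. If $\phi$ is odd, then $m_k=0$ for all even $k$; if $\phi$ is even, then $m_k=0$ for all odd $k$. The claim follows. \qed

\subsection{Proof of Proposition \ref{prop:negtype}}
Write $d_X(x,x')=\|F(x)-F(x')\|^2=f(x)+f(x')-2G(x,x')$, where $f:=\|F\|^2$ and $G$ is the Gram kernel of the continuous map $F$. Then $d_X^2$ is a finite sum of kernels $a(x)\,G(x,x')^k\,b(x')$ with $a,b$ continuous and $k\in\{0,1,2\}$. The kernels $1$, $G$ and $G^2$ are the Gram kernels of $1$, $F$ and $F\otimes F$, so their operators are trace class by Lemma \ref{lem:mercer}. The trace class is a two-sided ideal of the bounded operators, and $P$ and multiplication by $a$ or $b$ are bounded. Hence $\Kop_\mX$ is trace class. \qed

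\end{document}
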